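# A short convergence proof, with a corrected error term, for the block iterative procedure for two countable families of total quasi-ϕ-asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Phuangphoo and Kumam stated a strong convergence theorem for a block hybrid projection method. It concerns two countable families of uniformly Lipschitz, uniformly total quasi-ϕ-asymptotically nonexpansive mappings with a nonempty bounded common fixed point set. We show that the statement is false as printed, because one error term is too small. With that term corrected, we give a short proof of the full conclusion, with no added hypothesis on the space, the mappings or the weights. The same proof determines exactly when the printed procedure has the asserted limit. An elementary identity replaces the usual uniform convexity inequality, so it suffices that the space be reflexive and that both it and its dual be strictly convex with the Kadec-Klee property.

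**MSC:** 47H09; 47H10; 47J25

**Keywords:** shrinking projection method; total quasi-ϕ-asymptotically nonexpansive mapping; Kadec-Klee property

## 1 Introduction

In what follows, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. The normalized duality mapping is $Jx=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}$. A space has the *Kadec-Klee property* if $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ together imply $v_n\to v$.

**Definition 1.1** We say that $E$ satisfies *condition* (G) if it is reflexive and both $E$ and $E^*$ are strictly convex and have the Kadec-Klee property.

**Remark 1.2** We use two textbook facts (see [1]).

(1) A uniformly smooth, strictly convex space with the Kadec-Klee property satisfies (G), because its dual is uniformly convex.

(2) Under (G), $J$ is a single-valued bijection of $E$ onto $E^*$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$.

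Condition (G) is assumed from now on. Alber's functional [2] is $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Its definition gives

$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2,\tag{1.1}$$

$$\phi(v,y)=\phi(v,u)+\phi(u,y)+2\langle v-u,Ju-Jy\rangle.\tag{1.2}$$

If $\phi(\cdot,x)$ has exactly one minimizer on a set $D$, that point is the *generalized projection* $\Pi_Dx$.

**Definition 1.3** (1) A mapping $T:C\to C$ is *uniformly Lipschitz* if its powers $T^n$, $n\ge1$, share a Lipschitz constant.

(2) Let $\nu_n,\mu_n\ge0$ tend to $0$, and let $\zeta:[0,\infty)\to[0,\infty)$ be nondecreasing. A family $\{T_i\}_{i\ge1}$ of self-mappings of $C$ with a common fixed point is *uniformly total quasi-ϕ-asymptotically nonexpansive with data* $(\nu_n,\mu_n,\zeta)$ if

$$\phi(p,T_i^nx)\le\phi(p,x)+\nu_n\zeta(\phi(p,x))+\mu_n$$

for all $i,n\ge1$, all $x\in C$ and all common fixed points $p$. We call the data *standard* if, in addition, $\zeta$ is continuous and strictly increasing, $\zeta(0)=0$ and $\mu_1=0$.

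In 2005, Matsushita and Takahashi [3] used generalized projections to approximate fixed points of relatively nonexpansive mappings. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [4], and Kimura and Takahashi [5] studied it in Banach spaces through Mosco convergence. Block versions, which average infinitely many mappings at each step, were treated by Chang, Kim and Wang [6] and by Chang *et al.* [7]. In 2012, Phuangphoo and Kumam stated the following extension to two families.

**Theorem PK** (as claimed in [8, Theorem 3.1]) *Let $E$ be uniformly smooth and strictly convex with the Kadec-Klee property. Let $\{T_i\}$ and $\{S_i\}$ be uniformly total quasi-ϕ-asymptotically nonexpansive families of closed, uniformly Lipschitz self-mappings of $C$, with standard data $(\nu_n,\mu_n,\zeta)$ and $(\kappa_n,\omega_n,\rho)$. Assume that the set $\Omega$ of their common fixed points is nonempty and bounded. Take nonnegative weights with $\sum_{i\ge0}\alpha_{n,i}=\sum_{i\ge0}\beta_{n,i}=1$ such that $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ and $\liminf_n\beta_{n,0}\beta_{n,i}>0$ for each $i\ge1$. Define*

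$$\begin{cases}x_1=x_0\in C,\quad C_1=C,\\ y_n=J^{-1}\big(\beta_{n,0}Jx_n+\sum_{i\ge1}\beta_{n,i}JT_i^nx_n\big),\\ z_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i\ge1}\alpha_{n,i}JS_i^ny_n\big),\\ C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\phi(v,x_n)+\xi_n,\ \phi(v,z_n)\le\phi(v,x_n)+\theta_n\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0,\end{cases}\tag{1.3}$$

*where $\xi_n=\nu_n\sup_{p\in\Omega}\zeta(\phi(p,x_n))+\mu_n$ and*

$$\theta_n=\kappa_n\sup_{p\in\Omega}\rho(\phi(p,x_n))+\omega_n.\tag{1.4}$$

*Then $x_n\to\Pi_\Omega x_0$.*

We have omitted the step $n=0$ of [8], which only produces $C_1=C$ and $x_1=x_0$.

**Theorem PK is false as printed.** Estimate (3.5) of [8] bounds $\phi(p,S_i^ny_n)$ in terms of $\phi(p,x_n)$, whereas the hypothesis bounds it in terms of $\phi(p,y_n)$. The error made in passing from $x_n$ to $y_n$ is therefore missing from (1.4). As Example 3.3 shows, the procedure can converge to the wrong point or reach an empty set, even in $\mathbb R$.

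There is also a minor defect: $y_n$ may lie outside $C$, where $S_i$ is undefined (Example 3.4). We therefore apply $S_i^n$ to $\Pi_Cy_n$. This changes nothing whenever (1.3) makes sense.

Our purpose is to prove the corrected theorem by a simpler argument. The central difficulty is to recover the convergence of each $T_i^nx_n$ from that of the infinite average $y_n$. In [6–8] this is done with a countable form of Xu's uniform convexity inequality [9], and the recent paper [10, Lemma 4.4] also uses a convexity modulus for its averages. The schemes in [5, 11] avoid the difficulty by forming a separate two-term average for each mapping, so their arguments do not cover (1.3).

Here the difficulty is settled by evaluating one identity at two points. The identity is the known bias-variance decomposition for Bregman distances (see [12, 13]). The idea of identifying $\lim x_n$ at the outset as the projection onto $\bigcap_nC_n$ comes from [5].

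## 2 Preliminaries

The three lemmas below are known in substance, and we prove each in full. The first is a classical compactness argument (compare [14, 15]).

**Lemma 2.1** *Let $X$ be a reflexive, strictly convex Banach space with the Kadec-Klee property, let $f\in X^*$, and put $h(v)=\|v\|^2-2\langle v,f\rangle+\|f\|^2$. Let $D_1\supset D_2\supset\cdots$ be closed convex sets with nonempty intersection $D$. Then $h$ has a unique minimizer $q$ on $D$. If $v_n\in D_n$ and $\limsup_nh(v_n)\le h(q)$, then $v_n\to q$.*

*Proof* The function $h$ is coercive, strictly convex and weakly lower semicontinuous. Hence $q$ exists and is unique, and $\{v_n\}$ is bounded. Every subsequence of $\{v_n\}$ has a further subsequence with a weak limit $v$, and $v\in D$ because each $D_m$ is weakly closed. Along this subsequence,

$$h(q)\le h(v)\le\liminf h(v_n)\le\limsup h(v_n)\le h(q).$$

Thus $v=q$ and $h(v_n)\to h(q)$, which forces $\|v_n\|\to\|q\|$. By the Kadec-Klee property the subsequence converges strongly to $q$. Hence so does the whole sequence. □

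In particular, $\Pi_D$ is defined for every nonempty closed convex $D\subset E$. If $u=\Pi_Cy$ and $v\in C$, the derivative of $\phi(\cdot,y)$ at $u$ in the direction $v-u$ is $2\langle v-u,Ju-Jy\rangle$, and it is nonnegative. So (1.2) gives

$$\phi(v,\Pi_Cy)\le\phi(v,y),\qquad v\in C,\ y\in E.\tag{2.1}$$

**Lemma 2.2** *For $q,u_n\in E$, the following are equivalent:* (i) $u_n\to q$; (ii) $\phi(q,u_n)\to0$; (iii) $Ju_n\to Jq$. *In particular, $\phi(p,\cdot)$ is continuous for every $p\in E$.*

*Proof* Each condition makes $\{u_n\}$ bounded. By (1.2),

$$\phi(q,u_n)+\phi(u_n,q)=2\langle u_n-q,Ju_n-Jq\rangle.$$

Hence (i) implies (ii), and (iii) implies $\phi(u_n,q)\to0$. The latter gives (i) by Lemma 2.1 with $X=D_n=E$ and $h=\phi(\cdot,q)$. Finally, (ii) gives (iii) by Lemma 2.1 with $X=D_n=E^*$ and $h(g)=\|g\|^2-2\langle q,g\rangle+\|q\|^2$, whose minimum $0$ is attained at $Jq$. □

**Lemma 2.3** *Let $\{u_i\}_{i\ge0}\subset E$ be bounded, let $\lambda_i\ge0$ have sum $1$, and put $w=J^{-1}(\sum_i\lambda_iJu_i)$. There is a number $\Delta\ge0$ such that*

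$$\sum_i\lambda_i\phi(v,u_i)=\phi(v,w)+\Delta\qquad\text{for every }v\in E.\tag{2.2}$$

*Proof* All the series converge absolutely. Expanding $\phi$ gives (2.2) with $\Delta=\sum_i\lambda_i\|u_i\|^2-\|w\|^2$. The choice $v=w$ shows that $\Delta\ge0$. □

## 3 Main results

We work under the following hypotheses, all of which hold in the setting of Theorem PK.

(A1) The mappings $T_i:C\to C$, $i\ge1$, are each uniformly Lipschitz and form a uniformly total quasi-ϕ-asymptotically nonexpansive family with data $(\nu_n,\mu_n,\zeta)$.

(A2) The same holds for $S_i:C\to C$, $i\ge1$, with data $(\kappa_n,\omega_n,\rho)$.

(A3) The weights are nonnegative and $\sum_{i\ge0}\alpha_{n,i}=\sum_{i\ge0}\beta_{n,i}=1$. For each $i\ge1$, $\liminf_n\alpha_{n,i}>0$ and $\liminf_n\beta_{n,i}>0$.

**Theorem 3.1** *Let $E$ satisfy* (G), *assume* (A1)–(A3), *and let $\Omega=\bigcap_i(\operatorname{Fix}(T_i)\cap\operatorname{Fix}(S_i))$ be nonempty and bounded. Consider the procedure*

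$$\begin{cases}x_1=x_0\in C,\quad C_1=C,\\ y_n=J^{-1}\big(\beta_{n,0}Jx_n+\sum_{i\ge1}\beta_{n,i}JT_i^nx_n\big),\quad \hat y_n=\Pi_Cy_n,\\ z_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i\ge1}\alpha_{n,i}JS_i^n\hat y_n\big),\\ C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\phi(v,x_n)+\xi_n,\ \phi(v,z_n)\le\phi(v,x_n)+\theta_n\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0,\end{cases}\tag{3.1}$$

*where $\xi_n=\nu_n\sup_{p\in\Omega}\zeta(\phi(p,x_n))+\mu_n$. Then $\Pi_\Omega x_0$ exists, and the following hold.*

(a) *With the corrected error term*

$$\theta_n=\xi_n+\kappa_n\sup_{p\in\Omega}\rho\big(\phi(p,x_n)+\xi_n\big)+\omega_n,\tag{3.2}$$

*the sequence $\{x_n\}$ is well defined and converges strongly to $\Pi_\Omega x_0$.*

(b) *With the printed error term* (1.4), *the same conclusion holds if and only if $\Pi_\Omega x_0$ belongs to every set $C_n$ that the procedure constructs.*

*Proof* There are four steps. The first three apply to both choices of $\theta_n$.

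**Step 1.** *We estimate $\phi(p,y_n)$ and $\phi(p,z_n)$ for $p\in\Omega$.*

Suppose that $x_n$ has been constructed, and put

$$t_n=\phi(p,x_n),\qquad a_n=\nu_n\zeta(t_n)+\mu_n,\qquad b_n=a_n+\kappa_n\rho(t_n+a_n)+\omega_n.$$

By (A1), every point $u$ averaged in $y_n$, namely $x_n$ and each $T_i^nx_n$, satisfies $\phi(p,u)\le t_n+a_n$. These points form a bounded set by (1.1). So $y_n$ is defined, and (2.1) and (2.2) give

$$\phi(p,\hat y_n)\le\phi(p,y_n)\le t_n+a_n.$$

By (A2), every point $u$ averaged in $z_n$ now satisfies $\phi(p,u)\le t_n+b_n$. In the same way, $z_n$ is defined and $\phi(p,z_n)\le t_n+b_n$. Since $a_n\le\xi_n$,

$$p\in C_n\ \text{ and }\ b_n\le\theta_n\quad\Longrightarrow\quad p\in C_{n+1}.\tag{3.3}$$

The term $\|v\|^2$ cancels from both inequalities defining $C_{n+1}$. Hence the sets $C_n$ are closed and convex, and the procedure continues as long as they are nonempty.

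In Steps 2 and 3, assume that the procedure never stops and that $D=\bigcap_nC_n\ne\emptyset$. Put $q=\Pi_Dx_0$.

**Step 2.** *The sequences $\{x_n\}$, $\{y_n\}$, $\{\hat y_n\}$ and $\{z_n\}$ converge to $q$.*

As $q\in C_n$, we have $\phi(x_n,x_0)\le\phi(q,x_0)$, so $x_n\to q$ by Lemma 2.1. Since $\{x_n\}$ and $\Omega$ are bounded and $\zeta,\rho$ are nondecreasing, $\xi_n$, $\theta_n$, $a_n$ and $b_n$ tend to $0$. As $q\in C_{n+1}$,

$$\phi(q,\hat y_n)\le\phi(q,y_n)\le\phi(q,x_n)+\xi_n,\qquad\phi(q,z_n)\le\phi(q,x_n)+\theta_n.$$

Lemma 2.2 now gives the claim.

**Step 3.** *The point $q$ belongs to $\Omega$.*

Fix $p\in\Omega$ and $i\ge1$. Let $\Delta_n$ be the constant in (2.2) for the average $y_n$. Taking $v=p$ and using Steps 1 and 2, we get

$$0\le\Delta_n\le\phi(p,x_n)+a_n-\phi(p,y_n)\to0.$$

Taking $v=q$, we then get

$$\beta_{n,i}\,\phi(q,T_i^nx_n)\le\phi(q,y_n)+\Delta_n\to0.$$

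Thus $T_i^nx_n\to q$, by (A3) and Lemma 2.2. Since $T_i$ is uniformly Lipschitz and $x_n\to q$, also $T_i^nq\to q$. By continuity, $T_iq=\lim_nT_i^{n+1}q=q$.

The same two inequalities, with $z_n,b_n,\alpha_{n,i},S_i^n\hat y_n$ in place of $y_n,a_n,\beta_{n,i},T_i^nx_n$, give $S_i^n\hat y_n\to q$. Since $\hat y_n\to q$, we obtain $S_iq=q$ in the same way.

**Step 4.** *We identify the limit.*

Under (3.2), $b_n\le\theta_n$ for every $p\in\Omega$. By (3.3) and induction, the procedure never stops and $\Omega\subset D$. The unique minimizer $q$ of $\phi(\cdot,x_0)$ on $D$ lies in $\Omega$, so it is also the unique minimizer on $\Omega$. This proves that $\Pi_\Omega x_0$ exists, and it proves (a).

For (b), suppose that $w=\Pi_\Omega x_0$ lies in every $C_n$ constructed. Then the procedure never stops and $w\in D$, so $\phi(q,x_0)\le\phi(w,x_0)$. As $q\in\Omega$, this gives $q=w$. Conversely, if $x_n\to w$, then each $C_m$ contains $w$, because it is closed and contains $x_n$ for all $n\ge m$. □

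The printed formula (1.4) can also be kept. In particular, case (2) below shows that it works for *every* pair of families in Theorem PK, once the data of the second family are chosen large enough.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, procedure* (3.1) *with error term* (1.4) *is well defined and converges strongly to $\Pi_\Omega x_0$ in each of the following cases.*

(1) *$\nu_n=\mu_n=0$ for all $n$.*

(2) *Formula* (1.4) *is evaluated with*

$$\kappa_n'=\nu_n+\kappa_n,\qquad\omega_n'=\mu_n+\omega_n+\kappa_n\rho(2\mu_n),\qquad\rho'(t)=\zeta(t)+\rho(2t+2N\zeta(t)),$$

*where $N=\sup_n\nu_n$. These are again data for $\{S_i\}$, and they are standard if the original data of both families are.*

(3) *In the definition of $z_n$, the point $S_i^n\hat y_n$ is replaced by $S_i^nx_n$.*

*Proof* In case (1), $\xi_n=0$, so (1.4) coincides with (3.2).

In case (2), the new data dominate the old ones and $\kappa_n',\omega_n'\to0$, so they are data for $\{S_i\}$. The formulas show that standardness is preserved. Since $\rho(s+t)\le\rho(2s)+\rho(2t)$, the number $b_n$ formed from the original data satisfies $b_n\le\kappa_n'\rho'(t_n)+\omega_n'\le\theta_n$. By (3.3), $\Omega\subset C_n$ for all $n$, and Theorem 3.1(b) applies.

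In case (3), the proof of Theorem 3.1(a) applies with $x_n$ in place of $\hat y_n$ and with $b_n=\kappa_n\rho(t_n)+\omega_n$. □

**Example 3.3** (Theorem PK fails as printed) Let $E=C=\mathbb R$, so that $J=I$ and $\phi(x,y)=(x-y)^2$. For all $i\ge1$, let $S_i=I$ and $T_i=T$, where

$$Tx=\begin{cases}-1,&x\le-1,\\-|x|,&|x|\le1,\\16-17x,&x\ge1.\end{cases}$$

Then $\Omega=[-1,0]$ and $T$ is $17$-Lipschitz. For $n\ge2$, the mapping $T^nx=-\min\{|x|,1\}$ is nonexpansive. All hypotheses of Theorem PK therefore hold with

$$\zeta(t)=\rho(t)=t,\quad\nu_1=288,\quad\nu_n=0\ (n\ge2),\quad\mu_n=\kappa_n=\omega_n=0,\quad\alpha_{n,i}=\beta_{n,i}=2^{-i-1}.$$

Formula (1.4) gives $\theta_n=0$.

Take $x_0=2$. Then $y_1=-8$, $z_1=-3$ and $\xi_1=2592$. The inequalities defining $C_2$ are $20v+60\le2592$ and $10v+5\le0$. Thus $C_2=(-\infty,-\tfrac12]$ and $x_2=-\tfrac12\in\Omega$. It follows that $x_n=-\tfrac12$ for all $n\ge2$, whereas $\Pi_\Omega x_0=0$.

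For $x_0=3$, one finds $y_1=-16$, $z_1=-\tfrac{13}2$, $C_2=(-\infty,-\tfrac74]$, $x_2=-\tfrac74$ and $y_2=-\tfrac{11}8$. The first inequality defining $C_3$ is $v\ge-\tfrac{25}{16}$, so $C_3=\emptyset$.

**Example 3.4** ($y_n$ can leave $C$) Give $\mathbb R^2$ the $\ell^4$ norm. Take $C=\{1\}\times\mathbb R$, $T_i\equiv(1,0)$, $x_0=(1,1)$ and the weights of Example 3.3. Then $Jy_1=(s,2^{-3/2})$ with $s=(1+2^{-1/2})/2$. The square of the first coordinate of $y_1$ is $s^2+\tfrac14s^{2/3}<\tfrac34+\tfrac14$, so $y_1\notin C$.

**Remark 3.5** The proof of Theorem 3.1 compares with the argument in [8] as follows.

(a) It uses neither a convexity modulus nor the uniform continuity of $J$. The only compactness argument is Lemma 2.1.

(b) It does not need the preliminary result that the fixed point sets are closed and convex. The existence of $\Pi_\Omega x_0$ comes out of Step 4.

(c) It needs no estimate of $\|x_{n+1}-x_n\|$ or $\|T_i^{n+1}x_n-T_i^nx_n\|$, since every sequence is compared with the single point $q$.

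(d) It does not require uniform smoothness, standard data, or lower bounds on $\alpha_{n,0}$ and $\beta_{n,0}$.

## 4 Deduced theorem

Following [16], a mapping $R:C\to C$ with a fixed point is *weak relatively nonexpansive* if $\phi(p,Rx)\le\phi(p,x)$ for all $p\in\operatorname{Fix}(R)$ and $x\in C$, and

$$v_n\to q\ \text{ and }\ Rv_n\to q\quad\Longrightarrow\quad Rq=q.\tag{4.1}$$

This class contains the closed quasi-ϕ-nonexpansive mappings and the relatively nonexpansive mappings. The next result therefore covers Theorems 3.3–3.5 of [8] whenever their iterations are defined.

**Theorem 4.1** *Assume* (G) *and* (A3). *Let $T_i,S_i:C\to C$, $i\ge1$, be weak relatively nonexpansive with a nonempty, possibly unbounded, common fixed point set $\Omega$. In* (3.1), *replace $T_i^n,S_i^n$ by $T_i,S_i$ and put $\xi_n=\theta_n=0$. Then $\{x_n\}$ is well defined and converges strongly to $\Pi_\Omega x_0$.*

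*Proof* Follow the proof of Theorem 3.1(a) with $a_n=b_n=0$. Boundedness of $\Omega$ served only to control $\xi_n$ and $\theta_n$. The inequalities in Step 3 give $T_ix_n\to q$ and $S_i\hat y_n\to q$, so $q\in\Omega$ by (4.1). Step 4 is unchanged. □

## 5 Applications

Suppose that $E$ is reflexive, that $E$ and $E^*$ are strictly convex, and that $A:E\to2^{E^*}$ is maximal monotone. Then, for $r>0$, the operator $J+rA$ is onto $E^*$ and has a single-valued inverse [17]. The resolvent $J_r^A=(J+rA)^{-1}J$ is thus a self-mapping of $E$, and its fixed point set is $A^{-1}(0)$.

**Theorem 5.1** *Assume* (G) *and* (A3). *Let $A,B:E\to2^{E^*}$ be maximal monotone with $\Omega=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$, and let $r_i>0$. With $C=E$, $T_i=J_{r_i}^A$ and $S_i=J_{r_i}^B$, the sequence of Theorem 4.1 converges strongly to $\Pi_\Omega x_0$.*

*Proof* Put $R=J_r^A$, so that $(Jx-JRx)/r\in A(Rx)$. For $p\in A^{-1}(0)$, monotonicity gives $\langle p-Rx,JRx-Jx\rangle\ge0$. Hence $\phi(p,Rx)\le\phi(p,x)$ by (1.2).

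If $v_n\to q$ and $Rv_n\to q$, then $Jv_n-JRv_n\to0$ by Lemma 2.2. The graph of $A$ is closed, so $0\in Aq$. Thus $R$ is weak relatively nonexpansive. The same holds for the resolvents of $B$, and Theorem 4.1 applies. □
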